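# Characterization of strict Archimedean copulas by their conditional laws on critical layers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbf X$ be a $d$-dimensional risk vector with distribution function $F$ and continuous margins $F_i$. If its copula is Archimedean with generator $\phi$, then, on the critical layer $\{F=\alpha\}$, the vector $(\phi(F_i(X_i)))_{i<d}$ is uniform on a simplex of size $\phi(\alpha)$. This fact underlies the explicit formulas for multivariate return levels. We ask whether another copula can have the same property at almost every level. It cannot if $\phi$ is strict or if $d=2$, and no smoothness is needed. For every non-strict Archimedean copula with $d\ge3$, we give explicit non-Archimedean copulas with this property and with the same return levels in all $d$ coordinates. For some strict generators, even all subvectors of $d-2$ coordinates are insufficient. We also describe all possible joint laws of $d-1$ coordinates and $F(\mathbf X)$, and show that for $d=2$ this law determines any copula.

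**Keywords:** Critical layers, return levels, Archimedean copulas, Kendall distribution, Liouville theorem.

## 1 Introduction

**Critical layers and return levels** Let $\mathbf X=(X_1,\dots,X_d)$, $d\geq 2$, have distribution function $F$, continuous margins $F_i$ and copula $C$. Put $U_i=F_i(X_i)$ and $Z=F(\mathbf X)=C(\mathbf U)$. The law of $Z$ is the Kendall distribution, and the sets $\partial L(\alpha)=\{F=\alpha\}$ are the critical layers (Salvadori et al. (2011)). The multivariate return levels of Di Bernardino et al. (2015) are the quantiles of
$$T_i(\alpha):=[X_i\mid Z=\alpha].$$
All conditional laws are understood for almost every $\alpha$ with respect to the law of $Z$.

We call *generator* any continuous, strictly decreasing $\phi:[0,1]\to[0,\infty]$ with $\phi(1)=0$. It is *strict* if $\phi(0)=\infty$. Let $\psi$ be its inverse, extended by $0$ beyond $\phi(0)$, and let $C_\phi(\mathbf u)=\psi(\phi(u_1)+\dots+\phi(u_d))$. When $C=C_\phi$,
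$$\mathbb P[T_i(\alpha)\le x]=\Big(1-\frac{\phi(F_i(x))}{\phi(\alpha)}\Big)_+^{d-1}.\tag{1}$$
Di Bernardino and Palacios-Rodríguez (2016) base an estimator of extreme return levels on (1). For a twice differentiable generator, regularly varying at 1 with index $\rho$, and a von Mises margin with index $\gamma_i$, they show that $T_i(\alpha)$ has tail index $\gamma_i/\rho$ at every level.

**The simplex property** A layer of $C_\phi$ is parametrized by $m:=d-1$ coordinates, and (1) is a margin of their joint law. For any real vector $x$, we write $|x|$ for the signed sum of its coordinates.

**Definition 1.1.** The *layer law* $\mathcal L(C)$ is the law of $(U_1,\dots,U_m,Z)$. The copula $C$ has the *simplex property* for a generator $\phi$ if $\phi(Z)<\infty$ almost surely and
$$\frac{(\phi(U_1),\dots,\phi(U_m))}{\phi(Z)}\ \text{ is independent of $Z$ and uniform on }\{x\in\mathbb R_+^m:|x|\le1\}.$$

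Every Archimedean copula has this property for its own generator (McNeil and Nešlehová (2009), Brechmann (2014)). Our question is the converse: *if a distribution looks Archimedean on its critical layers, is it Archimedean?* The property does not prescribe the last coordinate, so it does not say where the layers lie. Their position is linked to the layer law only through the requirement that they be the level sets of the distribution they carry.

Genest and Rivest (1993) state a bivariate converse of another kind, which uses $\phi(U_1)/(\phi(U_1)+\phi(U_2))$ and hence both coordinates. The characterizations of Ling (1965) and Wysocki (2015) concern the function $C$ itself. The closest identification results say that the law of $Z$ determines a copula *within the Archimedean class*. This is due to Genest and Rivest (1993) for $d=2$, to Genest et al. (2011) for $d=3$, and to Dietrich (2026) in general. Outside that class the law of $Z$ is not sufficient (Nelsen et al. (2003)). To our knowledge, identification from the layer law among all copulas has not been studied.

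**Contribution of the present work** We answer two questions.

*i) Which layer laws occur?* Apart from uniformity of the $U_i$, the only restriction is $Z\le C(U_1,\dots,U_m,1)$. For $d=2$, each such law comes from exactly one copula.

*ii) Which Archimedean copulas are determined by their layer law among all copulas?* For $d\ge3$, exactly the strict ones. This is the main result, and it rests on a Liouville theorem for a nonlinear integral equation.

**Organization of the paper** Section 2 treats *i)* and Section 3 treats *ii)*. Section 4 gives an illustration and states what remains open. Proofs and auxiliary results are in the Supporting Information.

## 2 Possible laws on the critical layers

### 2.1 Existence and bivariate uniqueness

Let $\mathcal N_d$ be the set of laws of $(\mathbf V,Z)\in[0,1]^m\times[0,1]$ such that $\mathbf V$ has uniform margins and $Z\le H(\mathbf V)$ almost surely, where $H$ is the distribution function of $\mathbf V$.

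**Theorem 2.1** (Range of the layer law). *For every $d\ge2$, the layer laws of $d$-copulas are exactly the elements of $\mathcal N_d$.*

**Theorem 2.2** (The bivariate case). *For $d=2$, the map $\mathcal L$ is a homeomorphism from the set of all copulas, with uniform convergence, onto $\mathcal N_2$, with weak convergence.*

**Remark 2.1.** Choosing a bivariate copula is thus equivalent to choosing a joint law for a uniform variable $U_1$ and a variable $Z\in[0,U_1]$. If $K$ is a distribution function on $[0,1]$ with $K(t)\ge t$, the choice $Z=K^{\leftarrow}(U_1)$ recovers the known fact that $K$ is a Kendall distribution (Genest and Rivest (2001), Nelsen et al. (2003)). Theorem 2.2 is a continuous counterpart of the coding of permutations by inversion tables (Knuth (1998), Section 5.1.1). The proof of Theorem 2.1 adapts the insertion algorithm behind that coding.

### 2.2 Tail index of $T_1$ without the Archimedean assumption

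In general, the tail index can vary freely from one layer to another.

**Corollary 2.1.** *Let $d=2$ and let $1-F_1$ be regularly varying at infinity with index $-1/\gamma_1<0$. For every Borel function $\rho:(0,1)\to[1,\infty)$, there is a copula for which $Z$ has a positive density on $(0,1)$ and $T_1(\alpha)$ has tail index $\gamma_1/\rho(\alpha)$ for almost every $\alpha$.*

## 3 Characterization of Archimedean copulas

**Theorem 3.1** (Uniqueness). *Let $\phi$ be a generator, and assume that $\phi$ is strict or that $d=2$. If a $d$-copula $C$ has the simplex property for $\phi$, then $C=C_\phi$.*

No density, symmetry or differentiability is assumed. Nor is it assumed that $C_\phi$ is a copula. The next result shows that strictness is necessary when $d\geq3$.

**Theorem 3.2** (Non-uniqueness). *Let $d\ge3$ and let $C_\phi$ be a $d$-copula with $\phi(0)<\infty$. For $0<\theta<1/\phi(0)$, the function*
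$$C_{\phi,\theta}(\mathbf u)=\psi\Big(e^{\theta\phi(u_d)}\phi(u_1)+e^{-\theta\phi(u_d)}\phi(u_2)+\sum_{i=3}^d\phi(u_i)\Big)\tag{2}$$
*is a non-Archimedean copula with $\mathcal L(C_{\phi,\theta})=\mathcal L(C_\phi)$. Moreover, it satisfies (1) for every $i=1,\dots,d$.*

**Corollary 3.1.** *An Archimedean $d$-copula $C_\phi$ is the only copula with its layer law if and only if $d=2$ or $\phi$ is strict. In that case, any copulas $C_n$ with $\mathcal L(C_n)\to\mathcal L(C_\phi)$ weakly converge uniformly to $C_\phi$.*

The number $d-1$ of coordinates cannot be lowered in Theorem 3.1.

**Proposition 3.1** (Fewer coordinates). *Let $d\ge3$, and let $C_\phi$ be a strict Archimedean $d$-copula whose Kendall distribution has an atom at its upper endpoint. There is a non-Archimedean copula under which $((U_i)_{i\in I},Z)$ has the same law as under $C_\phi$, for every set $I$ of $d-2$ indices.*

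Such copulas $C_\phi$ exist: take $R$ geometric on $\{1,2,\dots\}$ in Theorem S.1 below. For $d=2$, the simplex property is (1) for $i=1$. Hence the formulas (1) characterize Archimedean copulas in dimension two, and in no higher dimension.

**Remark 3.1** (On the proof of Theorem 3.1). Under the simplex property, each section $y(x)=C(\psi(x_1),\dots,\psi(x_m),v)$ solves the integral form of an equation
$$(-1)^m\partial_1\cdots\partial_m\,y=g(y)\quad\text{on }\mathbb R_+^m,\qquad 0\le y(x)\le\psi(|x|),$$
where $g$ is nondecreasing and possibly discontinuous. We show that $y(x)=\psi(|x|+\phi(v))$. For $\phi=-\log$ the equation is linear, and this follows from the theorem of Choquet and Deny (1960).

For the nonlinear equation, we first prove that the level sets of $y$ are flat. This step borrows the doubling of variables (Crandall et al. (1992)), a convexity device for Hamilton–Jacobi equations (see, e.g., Da Lio and Ley (2006)), and a perturbed minimization in the manner of Ekeland (1974). A scalar equation then remains. It resembles the one solved by Dietrich (2026), but it is a different equation, and we treat it directly.

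## 4 Equal return levels and different risks: an illustration

Take $d=3$ and $\phi(t)=1-t^{1/3}$, which generates an absolutely continuous Clayton copula. For all $\theta\in[0,1)$, the copulas (2) have the same Kendall distribution. They also have the same $(1-p)$-quantiles of $T_i(\alpha)$, namely
$$x_p^i=F_i^{\leftarrow}\Big(\psi\big[(1-\sqrt{1-p}\,)\,\phi(\alpha)\big]\Big),\qquad i=1,2,3.$$
Let $u=0.343$, so that $\phi(u)=0.3$. For $\theta=0$, both $\mathbb P[U_1\le u,U_3\le u]$ and $\mathbb P[U_2\le u,U_3\le u]$ equal $0.064$. For $\theta=0.9$, they are approximately $0.029$ and $0.104$. No return level detects this difference.

**Conclusions** For strict Archimedean copulas, such as those of Gumbel and Joe, assuming the simplex property is equivalent to assuming the whole copula model. For non-strict ones in dimension $d\ge3$, it is a weaker assumption.

Our strict counterexamples to a characterization by (1) have an atom in the Kendall distribution. We do not decide whether the $d$ univariate laws (1) suffice, for $d\geq 3$, when the generator is strict and the Kendall distribution is continuous.

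# Supporting Information

## S1 Proofs

Inequalities between vectors are coordinatewise, and $x<x'$ means strict inequality in every coordinate. Write $\mathbf V=(U_1,\dots,U_m)$. Since $C$ is nondecreasing in its last argument,
$$\{Z<C(\mathbf V,v)\}\subset\{U_d\le v\}\subset\{Z\le C(\mathbf V,v)\}.\tag{3}$$

### Proof of Theorem 2.1

Every layer law lies in $\mathcal N_d$, because $Z\le C(\mathbf V,1)$.

Conversely, let $\nu\in\mathcal N_d$. Fix a realization of an i.i.d. sequence $(\mathbf V_j,Z_j)$ from $\nu$ whose empirical laws converge to $\nu$, whose first coordinates are distinct, and which satisfies $Z_j\le H(\mathbf V_j)$ for all $j$. The empirical distribution functions $H_n$ of $\mathbf V_1,\dots,\mathbf V_n$ converge uniformly to the continuous function $H$.

For a given $n$, relabel the first $n$ observations by increasing first coordinate. Put
$$P_j=\{l\ne j:\mathbf V_l\le\mathbf V_j\}\subset\{1,\dots,j-1\},\qquad k_j=\min(\lfloor nZ_j\rfloor,\#P_j).$$
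Insert $1,\dots,n$ successively into a list, placing $j$ so that exactly $k_j$ elements of $P_j$ precede it. Later insertions do not change this count. Let $\pi(j)$ be the final position of $j$, and let $D_n$ be the empirical distribution function of the points $(\mathbf V_j,\pi(j)/n)$. Then
$$D_n(\mathbf V_j,\pi(j)/n)=\frac{k_j+1}{n}=\min\Big(\frac{\lfloor nZ_j\rfloor+1}{n},\,H_n(\mathbf V_j)\Big).$$
This differs from $Z_j$ by at most $1/n+\|H_n-H\|_\infty$.

A subsequence of $(D_n)$ converges weakly, and its limit $C$ has uniform margins. Lemma S.1 gives $\mathcal L(C)=\nu$. $\square$

### Proof of Theorem 2.2

Suppose that $\mathcal L(C)=\mathcal L(\tilde C)=\nu$. Fix $v$ and put $y=C(\cdot,v)$ and $\tilde y=\tilde C(\cdot,v)$. Assume that $y(a)>\tilde y(a)$ for some $a$. Since $y(1)=\tilde y(1)$, there is a first $b>a$ with $y(b)=\tilde y(b)$. Applying (3) to both copulas gives
$$y(b)-y(a)\ge\nu\{a<u<b,\ z<y(u)\}\ge\nu\{a<u<b,\ z\le\tilde y(u)\}\ge\tilde y(b)-\tilde y(a).$$
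This contradicts $y(a)>\tilde y(a)$. By symmetry, $C=\tilde C$.

Thus $\mathcal L$ is injective. It is onto by Theorem 2.1 and continuous by Lemma S.1. Since the set of copulas is compact, it is a homeomorphism. $\square$

### Proof of Corollary 2.1

Define a density for $(U_1,Z)$ on $\{0<z<u<1\}$ as follows. For $z<u^2$, put $f(u,z)=(1-u)^{\rho(z)-1}$. For $u^2\le z<u$, let $f(u,\cdot)$ be the positive constant that makes $\int_0^uf(u,z)\,dz=1$. This law belongs to $\mathcal N_2$, so it is the layer law of a copula.

The density $f_Z$ of $Z$ is positive and finite on $(0,1)$. When $F_1(x)>\sqrt\alpha$,
$$\mathbb P[T_1(\alpha)>x]=\frac{(1-F_1(x))^{\rho(\alpha)}}{\rho(\alpha)f_Z(\alpha)}.$$
This function is regularly varying with index $-\rho(\alpha)/\gamma_1$. $\square$

### Proof of Theorem 3.1

Put $\xi=(\phi(U_1),\dots,\phi(U_m))$ and $R=\phi(Z)$. Since $Z\le U_1<1$ almost surely, $R$ takes values in $(0,\infty)$. The simplex property says that $(\xi,R)$ has law
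$$\mathbf 1\{x\ge0,\ |x|\le r\}\,dx\,\Lambda(dr),\qquad\Lambda(dr):=m!\,r^{-m}\,\mathbb P[R\in dr].\tag{4}$$
Since $U_1$ is uniform,
$$\psi(q)=\mathbb P[\xi_1>q]=\mathbb E\big[(1-q/R)_+^m\big]=\int\frac{(r-q)_+^m}{m!}\,\Lambda(dr).\tag{5}$$
By Theorem S.1, $C_\phi$ is a copula and $\mathcal L(C)=\mathcal L(C_\phi)$. For $d=2$, Theorem 2.2 finishes the proof.

From now on, $m\ge2$ and $\phi$ is strict. By (5),
$$\Lambda((q,\infty))>0\quad\text{for every }q<\infty.\tag{6}$$

**Step 1: an integral equation.** Fix $v\in(0,1)$, put $s=\phi(v)$, and define
$$w(x)=\phi\big(C(\psi(x_1),\dots,\psi(x_m),v)\big)\in[s,\infty],\qquad x\in\mathbb R_+^m.$$
It suffices to prove that $w(x)=|x|+s$.

The function $w$ is continuous and nondecreasing, and $w(0)=s$. By (4) and (5),
$$\psi(w(x))=\mathbb P[\xi\ge x,\ U_d\le v]\le\mathbb P[\xi\ge x]=\psi(|x|),$$
so that
$$w(x)\ge|x|.\tag{7}$$
The inclusions (3) become $\{R>w(\xi)\}\subset\{U_d\le v\}\subset\{R\ge w(\xi)\}$. We claim that
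$$x<x'\ \text{ and }\ w(x)<\infty\quad\Longrightarrow\quad w(x)<w(x').\tag{8}$$
Otherwise $w(x)=w(x')=q<\infty$, and the open box $B$ between $x$ and $x'$ satisfies $\mathbb P[\xi\in B,\ U_d\le v]=0$. But $w=q$ on $B$. By (4), (6) and (7), this probability is at least $\mathbb P[\xi\in B,\ R>q]=\mathrm{vol}(B)\,\Lambda((q,\infty))>0$. This proves (8).

By (8), a set $\{w=r\}$ with $r<\infty$ meets each line of direction $(1,\dots,1)$ at most once, so it has volume zero. Hence $\mathbb P[R=w(\xi)]=0$. Using (4) and (7) again, we obtain
$$\psi(w(x))=\int A_r(x)\,\Lambda(dr),\qquad A_r(x):=\mathrm{vol}\{y\ge x:\ w(y)<r\}.\tag{9}$$

**Step 2: the level sets of $w$ are flat.** We prove that
$$w(x)<\infty\ \text{ and }\ w(x)\le w(x')\quad\Longrightarrow\quad|x|\le|x'|.\tag{10}$$

Let $\mathbf e=(1/m,\dots,1/m)$ and $\Pi=\{\tau\in\mathbb R^m:|\tau|=0\}$. Every vector is uniquely of the form $\tau+\sigma\mathbf e$ with $\tau\in\Pi$. It is nonnegative exactly when
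$$\sigma\ge c(\tau):=-m\min_i\tau_i.$$
We normalize Lebesgue measure on $\Pi$ so that the volume element is $d\tau\,d\sigma$.

Suppose that (10) fails for a pair $x^0,x^1$. Write $x^1-x^0=\zeta+t^0\mathbf e$, with $\zeta\in\Pi$ and $t^0<0$. Call $(x,\lambda,t)\in\mathbb R_+^m\times[0,1]\times\mathbb R$ *admissible* if
$$x':=x+\lambda\zeta+t\mathbf e\in\mathbb R_+^m,\qquad w(x)<\infty,\qquad w(x)\le w(x').$$
Its *level* is $w(x)$. Define
$$\Theta(x,\lambda,t)=t+\varepsilon\lambda+\varepsilon\big(w(x)-|x|\big),$$
with $\varepsilon>0$ so small that $\omega:=-\Theta(x^0,1,t^0)>0$.

For an admissible triple, (8) excludes $x'<x$. Put $L=m\max_i\zeta_i$. Together with (7), this gives
$$\Theta\ge t\ge-L\lambda\ge-L.\tag{11}$$
In particular, $L>0$. Take $\kappa_1$ from Lemma S.2, and put
$$\kappa_0=\min(\kappa_1,\omega/L),\qquad\eta=\varepsilon\kappa_0/2.$$

Choose an admissible $p_1$ with $\Theta(p_1)\le\min(-\omega,\ \inf\Theta+\eta)$, the infimum being over all admissible triples. Among admissible triples whose level is at least that of $p_1$, minimize $\Theta+\eta w(x)$. The sublevel sets are compact by (7), (11) and continuity. So there is a minimizer $p_*=(x,\lambda,t)$, with level $q$ and associated point $x'$.

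We have $\Theta(p_*)\le\Theta(p_1)\le-\omega$, so (11) gives $\lambda\ge\kappa_0$. Moreover, every admissible $p$ of level $r>q$ satisfies
$$\Theta(p)-\Theta(p_*)\ge-\eta\min(1,r-q).\tag{12}$$
Here the bound $-\eta(r-q)$ comes from minimality, and the bound $-\eta$ from the choice of $p_1$.

Fix $r>q$, and put $a=r-q$ and $\kappa=\kappa_0\min(1,a)$. The right side of (12) is $-\varepsilon\kappa/2$. Let
$$D=\{\tau\in\Pi:\ w(x+\tau+c(\tau)\mathbf e)<r\}.$$
For $\tau\in D$, let $b(\tau)>c(\tau)$ be the unique number with $w(x+\tau+b(\tau)\mathbf e)=r$. By (7), both $D$ and $b$ are bounded, and
$$A_r(x)=\int_D(b-c)\,d\tau.$$

Let $\tau\in D$ and $\sigma\ge c(\tau-\kappa\zeta)$. The point $y'=x'+\tau-\kappa\zeta+\sigma\mathbf e$ satisfies $y'\ge x'$. If $w(y')\ge r$, then
$$p=\big(x+\tau+b(\tau)\mathbf e,\ \lambda-\kappa,\ t+\sigma-b(\tau)\big)$$
is admissible and has level $r$. For this triple, (12) reads
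$$\sigma-b(\tau)-\varepsilon\kappa+\varepsilon(a-b(\tau))\ge-\varepsilon\kappa/2.$$
Therefore $w(y')<r$ whenever
$$c(\tau-\kappa\zeta)\le\sigma<(1+\varepsilon)b(\tau)-\varepsilon a+\varepsilon\kappa/2.$$
Integrating the lengths of these intervals gives
$$\begin{aligned}
A_r(x')&\ge\int_D\Big[(1+\varepsilon)b(\tau)-\varepsilon a+\tfrac{\varepsilon\kappa}2-c(\tau-\kappa\zeta)\Big]d\tau\\
&=(1+\varepsilon)A_r(x)-\int_D\Big[\varepsilon(a-c(\tau))+c(\tau-\kappa\zeta)-c(\tau)-\tfrac{\varepsilon\kappa}2\Big]d\tau\\
&>(1+\varepsilon)A_r(x)-\varepsilon\,\frac{(r-q)^m}{m!}.
\end{aligned}$$
The last inequality follows from Lemma S.2, since $0<\kappa\le\kappa_1a$.

Now integrate over $r>q$ against $\Lambda$, noting that $A_r(x)=0$ for $r\le q$. By (5), (6) and (9),
$$\psi(w(x'))>(1+\varepsilon)\psi(q)-\varepsilon\psi(q)=\psi(q).$$
This contradicts $w(x')\ge q$, and (10) follows.

**Step 3: the position of the level sets.** By (10), $|x'|<|x|$ implies $w(x')\le w(x)$. By continuity, $w$ is a function of $|x|$. This function is strictly increasing where it is finite, and it takes every value in $[s,\infty)$. Let $G:[s,\infty)\to[0,\infty)$ be its inverse, and put
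$$h(r)=r-G(r).$$
Then $h$ is continuous, $0\le h(r)\le r$, and $h(s)=s$. It remains to show that $h$ is constant.

For $r>q\geq s$, write $a=r-q$ and $b=G(r)-G(q)>0$, so that $a-b=h(r)-h(q)$. Equations (5) and (9) give
$$\int_{r>q}(a^m-b^m)\,\Lambda(dr)=0,\qquad q\ge s.\tag{13}$$
Put $k=m-1$. All integrals below are finite, because $s>0$ and $\int r^m\,d\Lambda=m!$. By convexity, $a^m-b^m\le ma^k(a-b)$. Hence
$$\int_{r>q}(r-q)^k\big(h(r)-h(q)\big)\,\Lambda(dr)\ge0,\qquad q\ge s.\tag{14}$$

Fix $q_0\ge s$ and $\delta>0$, and let $\mu=\inf_{[q_0,\infty)}h$. Choose $q_1\ge q_0$ with $h(q_1)\le\mu+\delta$, and let $q$ minimize $h(r)+r$ over $[q_1,\infty)$. Then $h(q)\le\mu+\delta$, and $b-a\le\min(a,\delta)$ for all $r>q$. With $f=(h-h(q))_+$, it follows that
$$(b^m-a^m)_+\le m2^k\delta\,a^k,\qquad(a^m-b^m)_+\ge a^kf(r).$$
By (13), the two left sides have the same integral. Thus
$$\int_{r>q}(r-q)^kf\,d\Lambda\le m2^k\delta\int_{r>q}(r-q)^k\,d\Lambda.$$

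Take $t\ge q$ from Lemma S.3 with $\beta=m2^k\delta$, and let $q'$ maximize $h$ on $[s,t]$. In (14) at $q'$, the contribution of $(q',t]$ is nonpositive, so that of $(t,\infty)$ is nonnegative. Using $h\le h(q)+f$ and (6), we get
$$h(q_0)\le h(q')\le h(q)+\frac{\int_{r>t}(r-q')^kf\,d\Lambda}{\int_{r>t}(r-q')^k\,d\Lambda}\le\mu+(1+m8^k)\delta.$$
Letting $\delta\to0$ shows that $h$ is nondecreasing.

Hence $b\le a$ in (13). Taking $q=s$ gives $h(r)=h(s)$ for $\Lambda$-almost every $r>s$. By (6), this holds for arbitrarily large $r$. Since $h$ is monotone, $h\equiv s$. $\square$

### Proof of Theorem 3.2

Let $\ell=\phi(0)$. Take $R\le\ell$ from Theorem S.1, and let $(\xi,R)$ have law (4). For $s\ge0$ and $x\in\mathbb R_+^m$, put
$$w_s(x)=e^{\theta s}x_1+e^{-\theta s}x_2+\sum_{i=3}^m x_i+s.$$
We have $w_0(\xi)\le R$ and $\partial_sw_s(\xi)\ge1-\theta\ell>0$. So there is a unique $\xi_d\in[0,R]$ with $w_{\xi_d}(\xi)=R$, and $\xi_d>s$ exactly when $w_s(\xi)<R$.

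If $y\ge0$ and $w_s(y)<r\le\ell$, then
$$|y|<(r-s)e^{\theta s}\le re^{(\theta-1/r)s}\le r.$$
Thus the simplex $\{y\ge x:w_s(y)<r\}$ lies in the conditional support of $\xi$ given $R=r$. Its volume is $(r-w_s(x))_+^m/m!$, because the coefficients of $x_1,\dots,x_m$ in $w_s$ have product one. Consequently,
$$\mathbb P[\xi\ge x,\ \xi_d>s\mid R]=\big(1-w_s(x)/R\big)_+^m.\tag{15}$$

Taking expectations, $(\xi,\xi_d)$ has survival function $\psi(w_s(x))$, and each coordinate has survival function $\psi$. The variables $U_i=\psi(\xi_i)$ are therefore uniform, with joint distribution function (2). Also,
$$Z=C_{\phi,\theta}(\mathbf U)=\psi(w_{\xi_d}(\xi))=\psi(R).$$
This proves the equality of layer laws. The univariate margins of (15) give (1) for every $i$, including $i=d$.

Finally, $\psi(e^{\theta s}x+s)\ne\psi(e^{-\theta s}x+s)$ for small $x,s>0$. So $C_{\phi,\theta}$ is not exchangeable, and hence not Archimedean. $\square$

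### Proof of Corollary 3.1

The simplex property depends only on the layer law, so the equivalence follows from Theorems 3.1 and 3.2. By Lemma S.1, every limit point of $(C_n)$ has layer law $\mathcal L(C_\phi)$, and hence equals $C_\phi$. Compactness gives the convergence. $\square$

### Proof of Proposition 3.1

Take $R$ and $\mathbf S$ from Theorem S.1. By assumption, there is $r_1>0$ with $R\ge r_1$ almost surely and $\mathbb P[R=r_1]>0$. Let $\mathbf S'$ be independent of $R$, with density
$$1+\mathrm{sign}\prod_{i<j}(s_i-s_j)$$
with respect to the law of $\mathbf S$. Any $d-2$ coordinates of $\mathbf S'$ have the same law as those of $\mathbf S$, because exchanging the two remaining coordinates reverses the sign.

Put $\mathbf Y=R\mathbf S$ if $R>r_1$, and $\mathbf Y=R\mathbf S'$ if $R=r_1$. The variables $U_i=\psi(Y_i)$ are uniform. For $x\in\mathbb R_+^d$ with $|x|\ge r_1$, neither $r_1\mathbf S>x$ nor $r_1\mathbf S'>x$ can occur. Hence
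$$\mathbb P[\mathbf Y>x]=\mathbb P[R\mathbf S>x]=\psi(|x|).$$
Since $|\mathbf Y|=R\ge r_1$, the copula of $\mathbf U$ satisfies $Z=\psi(R)$. This gives the required equalities in law. The copula is not exchangeable, since $\mathbf S'$ is not. $\square$

## S2 Auxiliary results

### S2.1 Radial representation and continuity of the layer law

**Theorem S.1** (McNeil and Nešlehová (2009), Theorem 2.2, Proposition 3.1 and Theorem 3.1). *The function $C_\phi$ is a $d$-copula if and only if $\psi(q)=\mathbb E[(1-q/R)_+^{d-1}]$ for all $q\geq0$, for some random variable $R$ in $(0,\infty)$. The law of $R$ is unique. If $\mathbf U\sim C_\phi$, then $(\phi(U_1),\dots,\phi(U_d))$ has the law of $R\mathbf S$, where $\mathbf S$ is independent of $R$ and uniform on $\{s\in\mathbb R_+^d:|s|=1\}$.*

In this representation, $R\le\phi(0)$ and $Z=\psi(R)$.

**Lemma S.1.** *Let $\mathbf U^n\in[0,1]^d$ have distribution functions $D_n$ that converge weakly to a copula $C$. Then the law of $(U_1^n,\dots,U_m^n,D_n(\mathbf U^n))$ converges weakly to $\mathcal L(C)$.*

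*Proof.* Since $C$ is continuous, $D_n\to C$ uniformly. We may therefore replace $D_n(\mathbf U^n)$ by $C(\mathbf U^n)$ and apply the continuous mapping theorem. $\square$

### S2.2 A volume inequality

**Lemma S.2.** *Let $m\geq2$, and let $\Pi$, $c$ and $d\tau$ be as in Step 2 above. For every $\zeta\in\Pi$ and $\varepsilon>0$, there is $\kappa_1>0$ such that, for all $a>0$ and $0<\kappa\le\kappa_1a$,*
$$\int_\Pi\Big[\varepsilon(a-c(\tau))+c(\tau-\kappa\zeta)-c(\tau)-\frac{\varepsilon\kappa}2\Big]_+d\tau<\varepsilon\,\frac{a^m}{m!}.$$

*Proof.* The function $c$ is Lipschitz, positively homogeneous, and positive on $\Pi\setminus\{0\}$. Since $\dim\Pi=m-1$, scaling reduces the claim to $a=1$. Call the integral $J(\kappa)$. Then
$$J(0)=\varepsilon\,\mathrm{vol}\{x\ge0:|x|\le1\}=\varepsilon/m!.$$
For $\kappa\in[0,1]$, the integrands vanish outside a fixed compact set and are uniformly Lipschitz in $\kappa$. The set $\{c=1\}$ is null. Dominated convergence therefore gives
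$$J'(0+)=-\int_{\{c<1\}}\partial_\zeta c\,d\tau-\frac\varepsilon2\int_{\{c<1\}}d\tau.$$
The first term equals $\int_\Pi\partial_\zeta(1-c)_+\,d\tau$. It vanishes because $(1-c)_+$ is Lipschitz with compact support. Thus $J'(0+)<0$. $\square$

### S2.3 Weighted tail averages

**Lemma S.3.** *Let $k\ge1$ and $\beta>0$. Let $\Lambda$ be a nonzero measure on $(q,\infty)$, and let $f\ge0$ be a Borel function with $\int(1+(r-q)^k)(1+f)\,d\Lambda<\infty$. Suppose that*
$$\int(r-q)^kf\,d\Lambda\le\beta\int(r-q)^k\,d\Lambda.$$
*Then there is $t\in[q,\infty)$ such that, for all $q'\le t$,*
$$\int_{r>t}(r-q')^kf\,d\Lambda\le4^k\beta\int_{r>t}(r-q')^k\,d\Lambda.$$

*Proof.* By translation, assume $q=0$. For $j\in\{0,k\}$, put
$$M_j(t)=\int_{r>t}(r-t)^j\,(f-2^k\beta)\,d\Lambda.$$
We first find $t\ge0$ with $M_0(t)\le0$ and $M_k(t)\le0$. Suppose there is none, and let $t_1=\inf\{t\ge0:M_k(t)>0\}\in[0,\infty]$. By continuity, $M_k(t_1)\ge0$, where $M_k(\infty):=0$. Also, $M_0>0$ on $[0,t_1)$. By Fubini's theorem,
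$$0\le M_k(t_1)+\int_0^{t_1}kt^{k-1}M_0(t)\,dt=\int N\,(f-2^k\beta)\,d\Lambda,$$
where $N(r)=(r-t_1)_+^k+\min(r,t_1)^k$. Since $2^{1-k}r^k\le N(r)\le r^k$, this gives $\int r^kf\,d\Lambda\ge2\beta\int r^k\,d\Lambda$, contrary to the hypothesis.

Take such a $t$. For $q'\le t<r$, the weight $\tilde N(r)=(r-t)^k+(t-q')^k$ satisfies
$$\tilde N(r)\le(r-q')^k\le2^k\tilde N(r),\qquad\int_{r>t}\tilde Nf\,d\Lambda\le2^k\beta\int_{r>t}\tilde N\,d\Lambda.$$
Combining these inequalities proves the lemma. $\square$
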